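\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Lemma]{lem}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}

\title{Sharp Error Propagation with Proximal Bellman Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate dynamic programming can turn an evaluation error $\epsilon$ into a policy loss of $2\gamma\epsilon H^2$, where $H=1/(1-\gamma)$. Proximal Modified Policy Iteration tries to limit this effect by giving weight $\beta$ to the previous iterate after each $n$-step backup. We determine how much this helps in the worst case, allowing also an error $\epsilon'$ in the greedy step. For $n=1$ the exponent of the horizon drops: the worst-case limiting loss is $(1+o(1))(2\epsilon+\epsilon')H^{3/2}/\sqrt{2\beta}$ as $\beta H\to\infty$. For every $n\ge2$ and $\epsilon'=0$, it is exactly $2\gamma\epsilon H^2$, whatever $\beta$ is. For $n\ge3$ and $\gamma>(\sqrt5-1)/2$, it is exactly $H\epsilon'+\gamma H^2(2\epsilon+\epsilon'/(1-\beta))$, so a strong proximal term amplifies greedy errors without bound. This divergence does not occur for $n=2$.
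\end{abstract}

\section{Introduction}
Reinforcement-learning (RL) agents in large environments can only approximate the Bellman updates on which they are built. Each update bootstraps from the previous one, so the errors accumulate. For value iteration, policy iteration and the methods between them, the loss of the resulting policy can be quadratic in the effective horizon \citep{bt,ampi,lesner}.

A simple countermeasure is to keep each iterate close to its predecessor. \citet{asadi} built deep RL agents on this idea and modeled them by Proximal Modified Policy Iteration (PMPI). Their error-propagation theorem (their Theorem~2) gives recursions in which each new evaluation error is scaled down by the proximal term. However, the same term makes old errors fade more slowly. When the recursions are summed in the maximum norm, the two effects cancel and the quadratic bound reappears. This leaves open whether the proximal term improves the guarantee at all.

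We show that the answer depends on the number of backups per iteration. With one backup, the proximal term lowers the horizon exponent from $2$ to $3/2$, and we find the sharp leading constant. With two or more, it gives no worst-case protection against evaluation errors. With three or more, it magnifies errors in the greedy step, and we compute the worst case exactly. All results concern the unmodified algorithm and its last, stationary policy.

\section{Background and Notation}
We consider finite Markov Decision Processes, or MDPs \citep{puterman}, with discount factor $\gamma\in(0,1)$. The available actions may depend on the state. A policy $\pi$ has reward vector $R^\pi$, transition matrix $P^\pi$ and Bellman operator $\T^\pi v:=R^\pi+\gamma P^\pi v$, with fixed point $v^\pi$. The optimality operator $\T^\star v:=\max_\pi\T^\pi v$ has fixed point $v^\star$. We call $\pi$ \emph{$\eta$-greedy} for $v$ if $\T^\pi v\ge\T^\star v-\eta$.

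Inequalities between vectors are componentwise, $\max v$ is the largest entry of $v$, and $\|\cdot\|$ is the maximum norm. We write
\[
H:=\frac1{1-\gamma},\qquad H_n:=\sum_{j=0}^{n-1}\gamma^j ,
\]
and allow $n=\infty$, with $(\T^\pi)^\infty v:=v^\pi$ and $\gamma^\infty:=0$.

\section{Proximal Bellman Operator}
Fix $\beta\in[0,1)$, $n\in\{1,2,\dots,\infty\}$ and error levels $\epsilon,\epsilon'\ge0$. Put
\[
\alpha:=1-\beta,\qquad q:=\beta+\alpha\gamma=1-\alpha/H,\qquad \omega:=2\epsilon+\epsilon' .
\]
With the squared Euclidean proximal term, the update of \citet{asadi} averages the backup with the previous iterate. A \emph{run} of PMPI is any sequence that starts from an arbitrary $v_0$ and satisfies, for $k\ge1$,
\begin{equation}\label{eq:pmpi}
\pi_k\text{ is $\epsilon'$-greedy for }v_{k-1},\qquad
v_k=\beta v_{k-1}+\alpha\big((\T^{\pi_k})^nv_{k-1}+\epsilon_k\big),\qquad\|\epsilon_k\|\le\epsilon .
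\end{equation}
We study the loss $L_k:=\|v^\star-v^{\pi_{k+1}}\|$ and its worst limiting value
\[
\cL_n:=\sup\ \limsup_{k\to\infty}L_k .
\]
The supremum is over all finite MDPs with discount $\gamma$ and all runs. As in the classical tightness examples, it includes the choice among admissible policies. The rewards in our examples scale with the error levels, so they lie in $[-1,1]$ when the errors are small enough.

Our baseline is obtained by summing recursions of the kind given by \citet{asadi}. All proofs are in the Appendix.

\begin{restatable}{prop}{baseline}\label{prop:base}
For every $n$, every run satisfies $L_k\le2\gamma Hq^k\|v^\star-v_0\|+U$, where
\[
U:=H\epsilon'+\gamma H^2\Big(2\epsilon+\frac{\epsilon'}{1-\beta}\Big).
\]
\end{restatable}

At $\beta=0$ we have $U=(2\gamma\epsilon+\epsilon')H^2$, the bound of \citet{ampi}. No choice of $\beta$ makes $U$ smaller.

\section{Proximal Updates with One Backup}
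For $n=1$ the baseline is far from the truth.

\begin{restatable}{thm}{onestep}\label{thm:one}
Let $n=1$, and let $\kappa$ be the positive root of $\beta\kappa^2+(1-\beta)\kappa=H$. Every run satisfies
\[
L_k\le2\gamma Hq^k\|v^\star-v_0\|+H\epsilon'+\gamma H\kappa\,(2\epsilon+\epsilon')\qquad(k\ge0).
\]
Conversely, $\cL_1\ge H\epsilon'+\frac14\gamma H\kappa\,(2\epsilon+\epsilon')$.
\end{restatable}

We have $\kappa\le\min\{H,\sqrt{H/\beta}\}$, and $\kappa=H$ only at $\beta=0$. Every positive $\beta$ therefore improves on the classical limiting bound, for both kinds of error. For example, $\gamma=0.99$ and $\beta=1/2$ give $\kappa<13.7$ in place of $H=100$. The price is that the initial error takes about twice as many iterations to fade.

The reason for the gain is that a proximal iterate averages backups made at geometrically distributed past times. After $j$ nested backups, the accumulated delay is spread over many iterations. Two nearby iterates then weight the errors at depth $j$ almost identically, and only a fraction of order $1/\sqrt{\beta j}$ of these errors reaches the Bellman residual. Summing over about $H$ levels gives $\sqrt{H/\beta}$.

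The next theorem closes the constant-factor gap for long horizons.

\begin{restatable}{thm}{sharpconstant}\label{thm:sharp}
As $\beta H\to\infty$, uniformly in $\beta\in(0,1)$ and in $(\epsilon,\epsilon')\ne(0,0)$,
\[
\cL_1=(1+o(1))\,\frac{2\epsilon+\epsilon'}{\sqrt{2\beta}\,(1-\gamma)^{3/2}} .
\]
\end{restatable}

This is smaller by a factor $\sqrt2$ than the upper bound of Theorem~\ref{thm:one}. That bound compares two iterates using only the contraction property. For the sharp constant we also use that $\T^\star$ is a maximum of affine maps. One iterate can then imitate the actions of the other along a simulated sequence of delays, and we choose these delays to mirror the true ones with a lag.

\section{Proximal Updates with Several Backups}
The gain disappears as soon as the policy is applied twice.

\begin{restatable}{thm}{multistep}\label{thm:multi}
Let $\beta\in[0,1)$.
\begin{itemize}
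\item[(a)] If $2\le n\le\infty$, then $\cL_n\ge H\epsilon'+2\gamma H^2\epsilon$. In particular, $\cL_n=2\gamma H^2\epsilon$ when $\epsilon'=0$.
\item[(b)] If $3\le n\le\infty$ and $\gamma>(\sqrt5-1)/2$, then for all $\epsilon,\epsilon'\ge0$,
\[
\cL_n=H\epsilon'+\gamma H^2\Big(2\epsilon+\frac{\epsilon'}{1-\beta}\Big).
\]
\end{itemize}
\end{restatable}

In the examples, each iteration directs all trajectories into one costly self-loop. The value of the looping state falls, and the algorithm abandons that loop. By then another state has recovered and takes its place. The loss is thus incurred at every iteration. The number of states needed to approach the worst case within a given factor can be chosen independently of $\beta$ and $n$.

The condition $n\ge3$ in part (b) is necessary, since for $n=2$ the loss stays bounded as $\beta\to1$.

\begin{restatable}{thm}{twostep}\label{thm:two}
For every $\beta\in[0,1)$, we have $\cL_2\le9H^2\epsilon+141H^3\epsilon'$.
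\end{restatable}

\section{Discussion}
For $n=1$, a constant weight such as $\beta=1/2$ already attains the best order available to PMPI. The gain requires no independence or centering of the errors, so it covers systematic approximation errors. For $n\ge2$, any improvement over the classical bound must use further information about the MDP or the errors. Random noise, as in the experiments of \citet{asadi}, may well be reduced by the proximal term, and Theorem~\ref{thm:multi} does not contradict this.

\citet{asadi} carry the greedy error through their analysis but regard it as unrelated to the proximal term. Our results show that the two interact. For $n=1$ the proximal term dampens this error. For $n\ge3$ and long horizons, a fixed guarantee requires $\epsilon'$ to shrink in proportion to $1-\beta$.

\section{Related Work}
The closest work is that of \citet{asadi}, who extended the analysis of \citet{ampi} to $\beta>0$. Earlier, \citet{smirnova} studied the case $n=1$ and described a trade-off between stability and speed. \citet{tsitsiklis} used a similar residual recursion to prove convergence for $n=\infty$ with vanishing step sizes and exact greedy steps. For $\beta=\epsilon'=0$, tightness of $2\gamma\epsilon H^2$ is due to \citet{bt}, \citet{nonstat} and \citet{lesner}, and we borrow their use of a costly self-loop. We know of no earlier matching bounds for $\beta>0$. Linear dependence on $H$ is possible with other algorithms, which return non-stationary policies \citep{nonstat,lesner} or regularize stochastic ones \citep{vieillard}.

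For $n=1$, PMPI is an inexact Krasnosel'ski\u\i--Mann iteration. The square-root decay of its residual for nonexpansive maps goes back to \citet{bb} and \citet{csv}, and identity~\eqref{eq:csv} below comes from their work. \citet{bcp} extended the method to inexact iterations. Their bound, applied over about $H/\alpha$ iterations, also gives a residual of order $\omega\sqrt{H/\beta}$, though they consider neither discounting nor policy loss. \citet{bc} obtained sharp bounds for exact iterations of general nonexpansive maps through nested optimal transport. \citet{lee} applied this line of work to exact average-reward value iteration.

The coupling behind Theorem~\ref{thm:sharp} is causal in one direction only, a notion studied by \citet{backhoff}. It is a delayed analogue of reflection coupling \citep{lindvall}.

\section{Conclusion and Future Work}
We determined the worst-case limiting loss of PMPI to leading order for $n=1$. We determined it exactly for $n\ge2$ with exact greedy steps, and for $n\ge3$ with inexact ones when $\gamma>(\sqrt5-1)/2$. The exact dependence on $\epsilon'$ remains open for $n=2$ and for smaller discount factors. Other Bregman divergences, and proximal terms in parameter space, are also not covered here.

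\begin{thebibliography}{99}
\bibitem[Asadi et~al.(2022)]{asadi} Asadi, K., Fakoor, R., Gottesman, O., Kim, T., Littman, M.~L., and Smola, A.~J. Faster deep reinforcement learning with slower online network. In \emph{NeurIPS}, 2022. arXiv:2112.05848.
\bibitem[Backhoff et~al.(2017)]{backhoff} Backhoff, J., Beiglb\"ock, M., Lin, Y., and Zalashko, A. Causal transport in discrete time and applications. \emph{SIAM Journal on Optimization}, 2017.
\bibitem[Baillon \& Bruck(1996)]{bb} Baillon, J.-B. and Bruck, R.~E. The rate of asymptotic regularity is $O(1/\sqrt n)$. In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, 1996.
\bibitem[Bertsekas \& Tsitsiklis(1996)]{bt} Bertsekas, D.~P. and Tsitsiklis, J.~N. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem[Bravo \& Cominetti(2018)]{bc} Bravo, M. and Cominetti, R. Sharp convergence rates for averaged nonexpansive maps. \emph{Israel Journal of Mathematics}, 2018.
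\bibitem[Bravo et~al.(2019)]{bcp} Bravo, M., Cominetti, R., and Pavez-Sign\'e, M. Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces. \emph{Mathematical Programming}, 2019.
\bibitem[Cominetti et~al.(2014)]{csv} Cominetti, R., Soto, J.~A., and Vaisman, J. On the rate of convergence of Krasnosel'ski\u\i--Mann iterations and their connection with sums of Bernoullis. \emph{Israel Journal of Mathematics}, 2014.
\bibitem[Lee \& Ryu(2025)]{lee} Lee, J. and Ryu, E.~K. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.
\bibitem[Lesner \& Scherrer(2013)]{lesner} Lesner, B. and Scherrer, B. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.
\bibitem[Lindvall \& Rogers(1986)]{lindvall} Lindvall, T. and Rogers, L.~C.~G. Coupling of multidimensional diffusions by reflection. \emph{Annals of Probability}, 1986.
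\bibitem[Puterman(1994)]{puterman} Puterman, M.~L. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Scherrer \& Lesner(2012)]{nonstat} Scherrer, B. and Lesner, B. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In \emph{NeurIPS}, 2012.
\bibitem[Scherrer et~al.(2015)]{ampi} Scherrer, B., Ghavamzadeh, M., Gabillon, V., Lesner, B., and Geist, M. Approximate modified policy iteration and its application to the game of Tetris. \emph{JMLR}, 2015.
\bibitem[Smirnova \& Dohmatob(2020)]{smirnova} Smirnova, E. and Dohmatob, E. On the convergence of smooth regularized approximate value iteration schemes. In \emph{NeurIPS}, 2020.
\bibitem[Tsitsiklis(2002)]{tsitsiklis} Tsitsiklis, J.~N. On the convergence of optimistic policy iteration. \emph{JMLR}, 2002.
\bibitem[Vieillard et~al.(2020)]{vieillard} Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. Leverage the average: an analysis of KL regularization in reinforcement learning. In \emph{NeurIPS}, 2020.
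\end{thebibliography}

\section{Appendix}
\subsection{Proof of the Baseline}
If $\pi$ is $\eta$-greedy for $v$, then $v^\star-\T^\pi v\le\eta+\gamma\max(v^\star-v)$. Also $\T^\pi v-v^\pi=\gamma P^\pi(I-\gamma P^\pi)^{-1}(v-\T^\pi v)$. Adding the two gives an inequality used throughout:
\begin{equation}\label{eq:loss}
0\le v^\star-v^\pi\le\eta+\gamma\max(v^\star-v)+\gamma H\max(v-\T^\pi v).
\end{equation}

\baseline*
\begin{proof}
Let $P_k:=P^{\pi_k}$ and $b_k:=v_k-\T^{\pi_{k+1}}v_k$. Telescoping the $n$ backups in \eqref{eq:pmpi} gives
\begin{equation}\label{eq:incr}
v_k-v_{k-1}=\alpha\Big(\epsilon_k-\sum_{j=0}^{n-1}(\gamma P_k)^jb_{k-1}\Big).
\end{equation}
Put $B_k:=\max b_k$ and $A_k:=\max(v^\star-v_k)$. Since $b_k\le\epsilon'+v_k-\T^{\pi_k}v_k=\epsilon'+b_{k-1}+(I-\gamma P_k)(v_k-v_{k-1})$,
\[
B_k\le(\beta+\alpha\gamma^n)B_{k-1}+\alpha(1+\gamma)\epsilon+\epsilon' .
\]
Since $(\T^{\pi_k})^nv_{k-1}\ge\T^\star v_{k-1}-\epsilon'-(H_n-1)B_{k-1}$,
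\[
A_k\le qA_{k-1}+\alpha\big(\epsilon+\epsilon'+(H_n-1)B_{k-1}\big).
\]
Let $\Phi_k:=A_k+HB_k$ and $\bar\Phi:=H\epsilon'+H^2(2\epsilon+\epsilon'/\alpha)$. The identities $\alpha(H_n-1)+H(\beta+\alpha\gamma^n)=qH$ and $1+H(1+\gamma)=2H$ give
\[
\Phi_k\le q\Phi_{k-1}+(1-q)\bar\Phi,\qquad\Phi_0\le2H\|v^\star-v_0\|+H\epsilon' .
\]
As $H\epsilon'\le\bar\Phi$, it follows that $\Phi_k\le2Hq^k\|v^\star-v_0\|+\bar\Phi$. Finally, $L_k\le\epsilon'+\gamma\Phi_k$ by \eqref{eq:loss}, and $\epsilon'+\gamma\bar\Phi=U$.
\end{proof}

\subsection{Proofs for One Backup}
For $\beta>0$, let $G,G'$ be independent with $\Pr(G=j)=\Pr(G'=j)=\alpha\beta^{j-1}$, $j\ge1$. Their mean is $1/\alpha$ and their standard deviation is $\sigma:=\sqrt\beta/\alpha$. For a function $f$ on $\{1,2,\dots\}$ of at most linear growth, define
\[
\K f(\ell):=\E\big[f(\ell+G'-G)\,;\,G\le\ell\big].
\]
The operator $\K$ is positive, and $\K1(\ell)=1-\beta^\ell$. It also fixes the function $\ell\mapsto\ell$. Indeed $\E[\ell+G'-G]=\ell$, and the event $G>\ell$ contributes zero to this expectation by memorylessness.

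\begin{lem}\label{lem:comp}
Let $c\ge0$ and $\xi\in(0,1)$, and let $\rho\in(\beta,1)$ solve $\beta(1-\rho)^2=(1-\xi)\alpha^2\rho$. The function $\bar f(\ell):=c(1-\rho^\ell)/(1-\xi)$ satisfies $\bar f=\K(c+\xi\bar f)$. Every bounded $f$ with $f\le\K(c+\xi f)$ satisfies
\[
f(\ell)\le\bar f(\ell)\le\frac{c\,\ell}{\sigma\sqrt{1-\xi}} .
\]
\end{lem}
\begin{proof}
The root exists because the difference of the two sides is positive at $\rho=\beta$ and negative at $\rho=1$. Its equation can be written as $(1-\beta\rho)(\rho-\beta)=\xi\alpha^2\rho$. For $g(\ell):=\rho^\ell$, summing the geometric series gives
\[
\xi\,\K g(\ell)=\xi\cdot\frac{\alpha\rho}{1-\beta\rho}\cdot\frac{\alpha(\rho^\ell-\beta^\ell)}{\rho-\beta}=\rho^\ell-\beta^\ell .
\]
Hence $\K(c+\xi\bar f)=\frac c{1-\xi}(\K1-\xi\K g)=\bar f$. It follows that $\sup(f-\bar f)^+\le\xi\sup(f-\bar f)^+$, so $f\le\bar f$. Lastly, $1-\rho^\ell\le\ell(1-\rho)\le\ell\sqrt{1-\xi}/\sigma$.
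\end{proof}

\onestep*
\begin{proof}
For $\beta=0$ the upper bound is Proposition~\ref{prop:base}, so Steps 0 and 1 assume $\beta>0$.

\medskip\noindent Step 0: reduce the loss to distances between iterates. Define the effective error
\[
e_k:=\epsilon_k+\T^{\pi_k}v_{k-1}-\T^\star v_{k-1}\qquad(k\ge1).
\]
Its entries lie in $[-\epsilon-\epsilon',\epsilon]$, an interval of length $\omega$. Set $e_t:=0$ and $u_t:=v^\star$ for $t\le0$, and continue by
\[
u_t=\beta u_{t-1}+\alpha w_{t-1},\qquad w_t:=\T^\star u_t+e_{t+1}.
\]
This recursion holds for all $t\in\mathbb Z$. By induction,
\begin{equation}\label{eq:range}
\|u_k-v_k\|\le q^k\|v^\star-v_0\|\quad(k\ge0),\qquad-H(\epsilon+\epsilon')\le u_t-v^\star\le H\epsilon .
\end{equation}
Unrolling the recursion gives
\begin{equation}\label{eq:clock}
u_t=\E\,w_{t-G}.
\end{equation}
Let $D(\ell):=\sup_t\|u_{t-\ell}-u_t\|$, an even function on $\mathbb Z$ bounded by $\omega H$. By \eqref{eq:clock}, $u_k-\T^\star u_k\le\epsilon+\gamma\E D(G)$. The policy $\pi_{k+1}$ is $\eta$-greedy for $u_k$ with $\eta:=\epsilon'+2\gamma q^k\|v^\star-v_0\|$. Applying \eqref{eq:loss} to $u_k$ yields
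\begin{equation}\label{eq:reduce}
L_k\le2\gamma Hq^k\|v^\star-v_0\|+H\epsilon'+\gamma H\big(\omega+\gamma\E D(G)\big).
\end{equation}

\noindent Step 1: bound $D$. For $\ell\ge1$ we have $u_t=\beta^\ell u_{t-\ell}+\E[w_{t-G};G\le\ell]$. Using \eqref{eq:clock} at time $t-\ell$,
\begin{equation}\label{eq:csv}
u_{t-\ell}-u_t=\E\big[w_{t-\ell-G'}-w_{t-G}\,;\,G\le\ell\big].
\end{equation}
Moreover $\|w_s-w_t\|\le\omega+\gamma D(t-s)$. With Lemma~\ref{lem:comp} for $c=\omega$ and $\xi=\gamma$, we obtain
\begin{equation}\label{eq:D}
D\le\K(\omega+\gamma D),\qquad D(\ell)\le\bar f(\ell)=\omega H(1-\rho^\ell)\le\omega\sqrt H\,\ell/\sigma .
\end{equation}
The equation for $\bar f$ at $\ell=1$ reads $\omega+\gamma\E\bar f(G)=\omega H(1-\rho)/\alpha$. By the equation for $\rho$, the number $z=H(1-\rho)/\alpha$ satisfies $\beta z^2=H\rho=H-\alpha z$, so $z=\kappa$. Substituting in \eqref{eq:reduce} proves the upper bound.

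\medskip\noindent Step 2: construct a bad run. For $0\le i\le m$ let $c_{m,i}:=\binom mi(\alpha\gamma)^i\beta^{m-i}$, with $0^0=1$, and let $i_m$ maximize $c_{m,i}$. Put
\[
\lambda:=\alpha\sum_{m\ge0}c_{m,i_m},\qquad\lambda_M:=\alpha\sum_{m<M}c_{m,i_m}-q^MH,
\]
and take $M$ large enough that $\lambda_M>0$. The states are $0,\dots,M$. Each state $i$ has two actions leading to $\min\{i+1,M\}$, with rewards $0$ and $-\epsilon'$. State $0$ also has a self-loop with reward $-\zeta$, where $\zeta:=\epsilon'+\gamma\omega\lambda_M$. Thus $v^\star=0$. We start at $v_0=0$, so by \eqref{eq:range}, which also holds for $\beta=0$, the entries of each $v_k$ lie in an interval of length $\omega H$.

Consider $M$ consecutive iterations ending at time $t$. For $0\le m<M$, we arrange that
\[
e_{t-m}(i)=-\epsilon-\epsilon'+\omega\,\mathbf 1\{i\le i_m\}.
\]
At states $i\le i_m$, which include state $0$, use an exactly greedy action and evaluation error $\epsilon$. At the other states, use the action with reward $-\epsilon'$ and evaluation error $-\epsilon$.

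Let $P$ be the matrix of forward moves and $A:=\beta I+\alpha\gamma P$. Then $v_k\ge Av_{k-1}+\alpha e_k$, with equality at all states $i\ge1$, whose updates do not involve state $0$. Therefore
\[
v_t\ge A^Mv_{t-M}+\alpha\sum_{m<M}A^me_{t-m},
\]
with equality at state $1$. For $s\in\{0,1\}$ and $m<M$ we have $(A^me)(s)=\sum_ic_{m,i}e(s+i)$. So $(A^me_{t-m})(0)-(A^me_{t-m})(1)=\omega c_{m,i_m}$. The corresponding difference for $A^Mv_{t-M}$ is at least $-q^M\omega H$. Hence $v_t(0)-v_t(1)\ge\omega\lambda_M$.

The self-loop is now $\epsilon'$-greedy. We select it at iteration $t+1$, at a loss of $H\zeta$, and then repeat the whole procedure. Letting $M\to\infty$ gives
\begin{equation}\label{eq:lower}
\cL_1\ge H\epsilon'+\gamma H\omega\lambda .
\end{equation}

\noindent Step 3: estimate $\lambda$. Let $a_m$ be the largest atom of the binomial law with parameters $m$ and $\alpha\gamma/q$, and let $V_m:=m\alpha\beta\gamma/q^2$ be its variance. If $\Pr(J=m)=(1-q)q^m$ for $m\ge0$, then
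\begin{equation}\label{eq:lambda}
\lambda=H\,\E a_J,\qquad\E V_J=\beta H\gamma/q\le\beta H .
\end{equation}
Adding an independent uniform variable on $[0,1]$ to the binomial gives a density bounded by $a_m$, with variance $V_m+1/12$. Among such densities, the uniform one on an interval of length $1/a_m$ has the least variance. Thus $a_m\ge(1+12V_m)^{-1/2}$. By Jensen's inequality,
\[
\lambda\ge\frac H{\sqrt{1+12\beta H}}\ge\frac{\min\{H,\sqrt{H/\beta}\}}{\sqrt{13}}\ge\frac\kappa4 .\qedhere
\]
\end{proof}

\sharpconstant*
\begin{proof}
Fix any sequence of parameters with $\beta H\to\infty$. Then $\gamma\to1$ and $q\to1$. We keep the notation of the previous proof. Every $o(1)$ below is bounded in terms of $\beta$ and $\gamma$ alone.

\medskip\noindent Step 0: the lower bound. Realize $J$ as $\lfloor\Theta/\log(1/q)\rfloor$ with $\Theta$ a standard exponential variable. Then $V_J/(\beta H)=(1-q)J\gamma/q^2\to\Theta$ almost surely. A binomial variable whose variance $V$ tends to infinity is asymptotically normal. The interval of radius $r\sqrt V$ around its mean contains at most $2r\sqrt V+1$ integers. Taking the limit and then letting $r\downarrow0$ shows $\liminf a_J\sqrt{V_J}\ge\varphi(0)$ almost surely, where $\varphi$ is the standard normal density. By \eqref{eq:lambda} and Fatou's lemma,
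\[
\liminf\lambda\sqrt{\beta/H}\ge\varphi(0)\,\E\Theta^{-1/2}=\varphi(0)\Gamma(1/2)=1/\sqrt2 .
\]
Now apply \eqref{eq:lower}.

\medskip\noindent Step 1: compare two iterates along coupled delays. Let $(G_j)_{j\le N}$ and $(G'_j)_{j\le N}$ each consist of independent copies of $G$. The two sequences may depend on each other, subject to
\begin{equation}\label{eq:causal}
G_j\text{ is independent of }(G_i,G'_i)_{i<j}\quad\text{for every }j .
\end{equation}
With $\Delta:=\sum_{j\le N}(G'_j-G_j)$, we claim that
\begin{equation}\label{eq:block}
D(\ell)\le\omega H_N+\gamma^N\max_\pm\E D(\ell\pm\Delta)\qquad(\ell\in\mathbb Z).
\end{equation}
Fix $t$, and put $t_j:=t-\sum_{i\le j}G_i$ and $t'_j:=t-\ell-\sum_{i\le j}G'_i$. Let $\mu_j$ be exactly greedy for $u_{t'_j}$ under a fixed tie-breaking rule. Put $Q_0:=I$ and $Q_j:=\gamma^jP^{\mu_1}\cdots P^{\mu_j}$.

The pair $(Q_{j-1},t'_{j-1})$ is a function of $(G'_i)_{i<j}$, so it is independent of $G'_j$. By \eqref{eq:clock},
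\[
\E\big[Q_{j-1}u_{t'_{j-1}}\big]=\E\big[Q_{j-1}(\T^{\mu_j}u_{t'_j}+e_{t'_j+1})\big].
\]
By \eqref{eq:causal}, the pair $(Q_{j-1},t_{j-1})$ is independent of $G_j$. Using \eqref{eq:clock} and then the pointwise inequality $\T^\star\ge\T^{\mu_j}$,
\[
\E\big[Q_{j-1}u_{t_{j-1}}\big]\ge\E\big[Q_{j-1}(\T^{\mu_j}u_{t_j}+e_{t_j+1})\big].
\]
The rewards cancel on subtraction, leaving
\[
\E\big[Q_{j-1}(u_{t'_{j-1}}-u_{t_{j-1}})\big]\le\gamma^{j-1}\omega+\E\big[Q_j(u_{t'_j}-u_{t_j})\big].
\]
Summing over $j$ gives $u_{t-\ell}-u_t\le\omega H_N+\gamma^N\E D(\ell+\Delta)$. Exchanging the two times replaces $\ell$ by $-\ell$. Since $D$ is even, \eqref{eq:block} follows.

\medskip\noindent Step 2: make the variance of $\Delta$ nearly maximal. Put
\[
K:=\lceil(\beta H)^{1/3}\rceil,\qquad m:=\lceil K/\beta\rceil,\qquad N:=Km,\qquad h:=N/H .
\]
Then $K\to\infty$, $\beta m\to\infty$ and $h\le2K^2/(\beta H)\to0$.

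We couple two vectors $X,Y$, each made of $m$ independent copies of $G$. Draw their sums $|X|$ and $|Y|$ as the $\Upsilon$-quantile and the $(1-\Upsilon)$-quantile of their common law, with $\Upsilon$ uniform on $(0,1)$. Then draw each vector from its conditional law given its sum. Take independent copies $(X^i,Y^i)$, $0\le i\le K$, and concatenate them as
\[
(G_j)_{j\le N}:=(X^1,\dots,X^K),\qquad(G'_j)_{j\le N}:=(Y^0,\dots,Y^{K-1}).
\]
The first $i$ blocks of the second sequence involve only $Y^0,\dots,Y^{i-1}$. The pairs with these indices are independent of $X^i$, so \eqref{eq:causal} holds.

The geometric law has $\E(G-\E G)^4=(9+\alpha^2/\beta)\sigma^4\le9\sigma^4/\beta$. Since $\beta m\to\infty$, Lyapunov's central limit theorem applies to $|X|$. The standardized quantiles therefore converge, and $(|X|-|Y|)/(\sigma\sqrt m)$ converges almost surely to twice a standard normal variable. By Fatou's lemma, $\operatorname{Var}(|X|-|Y|)\ge(4-o(1))m\sigma^2$. The terms of
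\[
\Delta=|Y^0|-|X^K|+\sum_{i=1}^{K-1}\big(|Y^i|-|X^i|\big)
\]
are independent, so $\E\Delta^2\ge(4-o(1))N\sigma^2$. Each of $\sum G_j$ and $\sum G'_j$ has fourth central moment at most $3N^2\sigma^4+9N\sigma^4/\beta\le12N^2\sigma^4$. By Minkowski's inequality, $(\E\Delta^4)^{1/4}\le4\sigma\sqrt N$. Thus $Z:=\Delta/(\sigma\sqrt H)$ satisfies
\begin{equation}\label{eq:moments}
\E Z=0,\qquad\E Z^2\ge4h(1-\delta),\qquad\E|Z|^3\le64h^{3/2},
\end{equation}
for some $\delta\in[0,1]$ with $\delta\to0$.

\medskip\noindent Step 3: bound $D$ on the scale $\sigma\sqrt H$. For $x=\ell/(\sigma\sqrt H)$ with $\ell\in\mathbb Z$, let $F(x):=D(\ell)/(\omega H)$. We have $F(x)\le\min\{1,|x|\}$ by \eqref{eq:D}, and \eqref{eq:block} becomes
\[
F(x)\le1-\gamma^N+\gamma^N\max_\pm\E F(x\pm Z).
\]
Let $\psi(x):=1-\exp(-|x|/\sqrt2)$ and $\Lambda:=\sup(F-\psi)\in[0,1]$, the supremum being over the lattice. Assume $h\le1$ and put $x_0:=h^{1/6}$. For $x\ge x_0$ and all real $z$,
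\begin{equation}\label{eq:taylor}
\psi(x+z)\le\psi(x)+(1-\psi(x))\Big(\frac z{\sqrt2}-\frac{z^2}4\Big)+\frac{2|z|^3}{x_0^2}.
\end{equation}
If $x+z\ge0$, this follows from Taylor's theorem. Otherwise $|z|>x_0$ and $\psi(x+z)\le|z|/\sqrt2$, and it follows from $\sqrt2|z|+z^2/4\le2|z|^3/x_0^2$.

Combine \eqref{eq:moments}, \eqref{eq:taylor} and $1-h\le\gamma^N\le1-h/2$. For $x\ge x_0$,
\begin{align*}
F(x)-\psi(x)&\le\gamma^N\Lambda+(1-\psi(x))\big(1-\gamma^N-\gamma^Nh(1-\delta)\big)+128h^{7/6}\\
&\le(1-h/2)\Lambda+h\big(h+\delta+128h^{1/6}\big).
\end{align*}
For $0\le x<x_0$ we have $F(x)-\psi(x)\le x_0$. Both functions are even, so
\[
\Lambda\le\max\big\{h^{1/6},\ 2(h+\delta+128h^{1/6})\big\}=o(1).
\]

\noindent Step 4: pass to short lags. Since $\psi(x)\le|x|/\sqrt2$, we have $D(\ell)\le C\ell+\omega H\Lambda$ for $\ell\ge1$, where $C:=\omega\sqrt{H/2}/\sigma$. Let
\[
f(\ell):=(D(\ell)-C\ell)^+,\qquad\xi:=1-\frac1{H\Lambda+2},
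\]
so that $(1-\xi)f\le\omega$. By \eqref{eq:D}, $D\le\K(\omega+D)$. As $\K$ fixes $\ell\mapsto C\ell$, this gives $f\le\K(\omega+f)\le\K(2\omega+\xi f)$. Lemma~\ref{lem:comp} yields
\[
f(\ell)\le2\omega\ell\sqrt{H\Lambda+2}\,/\sigma=o(1)\,C\ell .
\]
Therefore $\E D(G)\le(1+o(1))C/\alpha=(1+o(1))\,\omega\sqrt{H/(2\beta)}$. Insert this in \eqref{eq:reduce} and let $k\to\infty$. The remaining terms total at most $2H\omega$, which is $o(\omega H^{3/2}/\sqrt\beta)$.
\end{proof}

\subsection{Proofs for Several Backups}
\multistep*
\begin{proof}
The upper bounds are Proposition~\ref{prop:base}. One construction gives both lower bounds. Put $V:=0$ for part (a) and $V:=\epsilon'/(\alpha\gamma)$ for part (b).

\medskip\noindent Step 0: define the MDP. For an integer $M\ge2$, let
\[
\tau:=\frac{\alpha\beta^{M-1}}{1-\beta^{M-1}}\le\frac1{M-1},\qquad
W:=\frac{2(1+\tau)\epsilon+\gamma V}{1+\tau-\gamma},\qquad
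F:=W-2\epsilon\ge0,\qquad B:=\frac{W-\epsilon}{H_n}.
\]
Let $p:=0$ if $V=0$, and $p:=(1+\tau)V/(\gamma W)$ otherwise. In both cases,
\begin{equation}\label{eq:balance}
\gamma pW=(1+\tau)V,\qquad\gamma(W+V)=(1+\tau)F .
\end{equation}
We have $p\le(1+\tau)(1+\tau-\gamma)/\gamma^2$. In part (b), $1-\gamma<\gamma^2$, so $p\le1$ for all large $M$.

The states are $x$ and $g_i,y_i$ for $i\in\mathbb Z/M\mathbb Z$.
\begin{itemize}
\item At $g_i$ the reward is $-B$. The agent may stay, or move to any $y_j$.
\item At $y_i$ the reward is $W-B-\tau V$. For any $j$, the agent may move to $g_j$. It may instead take the \emph{detour to $g_j$}, which leads to $x$ with probability $p$ and to $g_j$ otherwise.
\item At $x$ the agent may move to any $g_j$ with reward $W-B$, or stay with reward $W-B+\epsilon'$.
\end{itemize}

\noindent Step 1: define a periodic run. Let $\phi_1:=\alpha$ and $\phi_{j+1}:=\beta\phi_j-\alpha\tau$ for $1\le j<M$. Then $\phi_j=(\alpha+\tau)\beta^{j-1}-\tau$, so $\phi_M=0$ and $0\le\phi_j\le\alpha$. Read all indices modulo $M$, and set
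\[
v_k(x):=0,\qquad v_k(g_i):=-F\phi_{k-i},\qquad v_k(y_i):=V\phi_{k-i}.
\]
Under $\pi_{k+1}$, the state $g_k$ stays and every other $g_i$ moves to $y_k$. The state $y_k$ takes the detour to $g_k$, while $x$ and every other $y_i$ move to $g_k$. The evaluation error is $\epsilon$ at each $g_i$ and $-\epsilon$ elsewhere.

Every transition of $\pi_{k+1}$ ends in $\{x,g_k,y_k\}$, where $v_k$ vanishes. Changing the action therefore gains at most $\gamma\alpha V\le\epsilon'$ at $g_i$, nothing at $y_i$, and at most $\epsilon'$ at $x$. So $\pi_{k+1}$ is $\epsilon'$-greedy for $v_k$.

\medskip\noindent Step 2: verify the update. Write each reward of $\pi_{k+1}$ as $-B$ plus a bonus. The bonus is $W$ at $x$, $W-\tau V$ at each $y_i$, and $0$ at each $g_i$. Over $n$ steps the constant part contributes $-H_nB=\epsilon-W$, and the terminal value is zero. By \eqref{eq:balance}, the target $z:=(\T^{\pi_{k+1}})^nv_k+\epsilon_{k+1}$ is as follows, where $i\ne k$:
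\begin{align*}
z(x)&=0,\\
z(y_i)&=-\tau V,& z(y_k)&=-\tau V+\gamma pW=V,\\
z(g_k)&=-F,& z(g_i)&=-F+\gamma(W-\tau V)+\gamma^2pW=\tau F .
\end{align*}
These formulas use $n\ge2$. The last one also uses that $n\ge3$ or $p=0$, because the path $g_i\to y_k\to x$ collects the bonus at $x$ as its third reward. The recursion for $\phi$ now gives $v_{k+1}=\beta v_k+\alpha z$, so this is a run.

\medskip\noindent Step 3: compute the loss. Staying at $x$ forever shows $v^\star(x)\ge H(W-B+\epsilon')$, whereas $v^{\pi_{k+1}}(x)=W-HB$. Thus
\[
L_k\ge H\epsilon'+\gamma HW\qquad\text{for every }k .
\]
As $M\to\infty$ we have $W\to H(2\epsilon+\gamma V)$, which proves both parts.
\end{proof}

\twostep*
\begin{proof}
If $\alpha>1/(16H)$, Proposition~\ref{prop:base} suffices. Otherwise choose an integer $m\ge1$ with $\theta:=m\alpha\in[1/(32H),1/(16H)]$. Every run is bounded, since the rewards and errors are bounded and $\beta+\alpha\gamma^2<1$. Use $b_k$ and $P_k$ as in \eqref{eq:incr}. Fix $B>\limsup\|b_k\|$, and consider only $k$ so large that $\|b_i\|\le B$ for all $i\ge k-m$.

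\medskip\noindent Step 0: show that the residual moves slowly. Let $z_k:=\T^\star v_k$ and $S:=2B+\epsilon$. By \eqref{eq:incr},
\begin{equation}\label{eq:two}
v_{k+1}-v_k=\alpha(\epsilon_{k+1}-b_k-\gamma P_{k+1}b_k).
\end{equation}
So $v_k$ and $z_k$ each move by at most $\alpha S$ per iteration. Since $0\le b_k-(v_k-z_k)\le\epsilon'$, we get $\|b_i-b_k\|\le2\theta S+\epsilon'$ for $|i-k|\le m$. Summing \eqref{eq:two} over $m$ iterations,
\[
\|v_{k\pm m}-v_k\pm\theta b_k\|\le\theta E,\qquad E:=\gamma B+\epsilon+2\theta S+\epsilon' .
\]
For every $i$ we have $z_i\ge\T^{\pi_{k+1}}v_i\ge z_k-\epsilon'+\gamma P_{k+1}(v_i-v_k)$. Hence
\begin{equation}\label{eq:window}
z_{k\pm m}-z_k\ge\mp\theta\gamma P_{k+1}b_k-\theta\gamma E-\epsilon' .
\end{equation}

\noindent Step 1: average over a window. Define
\[
f^+_k:=v_k-\frac1m\sum_{i=k}^{k+m-1}z_i,\qquad f^-_k:=\frac1m\sum_{i=k-m}^{k-1}z_i-v_k .
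\]
Then $\|f^\pm_k\mp b_k\|\le d:=\theta S+\epsilon'$. When \eqref{eq:two} and \eqref{eq:window} are combined, the terms in $P_{k+1}b_k$ cancel. With $C:=\epsilon+\gamma E+\epsilon'/\theta$, this leaves
\[
f^\pm_{k+1}\le f^\pm_k+\alpha(\mp b_k+C)\le\beta f^\pm_k+\alpha(C+d).
\]
Hence $\limsup\|b_k\|\le C+2d$. Letting $B$ decrease to $\limsup\|b_k\|$, we obtain for this limiting value
\[
B\le\gamma^2B+4\theta(2B+\epsilon)+2\epsilon+3\epsilon'+\epsilon'/\theta .
\]
Since $1-\gamma^2-8\theta\ge1/(2H)$, it follows that $B\le\frac92H\epsilon+70H^2\epsilon'$.

\medskip\noindent Step 2: bound the loss. We have $\|v^\star-v_k\|\le H\|z_k-v_k\|\le H(\|b_k\|+\epsilon')$. By \eqref{eq:loss},
\[
\limsup_{k\to\infty}L_k\le H\epsilon'+2HB\le9H^2\epsilon+141H^3\epsilon' .\qedhere
\]
\end{proof}

\end{document}
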